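\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Establishing Monotonicity with Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let an exposure $X$ and an outcome $Y$ each take finitely many values, with known interventional transition matrix $P$. Inference about individual causation often assumes that responses are monotone. We ask when this could instead be deduced from the transition probabilities of an unconfounded chain of complete mediators, of any length and with any finite numbers of states. Some chain consistent with $P$ establishes monotonicity if and only if every minor of $P$ is nonnegative. The chain can then be chosen to identify the joint law of all the potential outcomes, and all chains that do both give the same law, a determinant in $P$. Our main result removes the orderings. For $P$ outside an explicit null set, some chain excludes defiers, meaning individuals who respond to a change of exposure in opposite ways, if and only if the values of $X$ and $Y$ can be ordered so that every minor is nonnegative. We also find the largest lower and smallest upper bounds that unobserved mediators can place on a probability of causation, and extend the monotonicity criterion, in approximate form, to real outcomes with mutually absolutely continuous distributions.
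\end{abstract}

\section{Introduction}

A trial can show that a treatment helps on average. As a rule it cannot show that the treatment harms nobody.

Suppose patients end in poor, fair or good health, with probabilities $(\frac12,\frac13,\frac16)$ if untreated and $(\frac16,\frac13,\frac12)$ if treated. Ben was treated and is in fair health. Would he otherwise have been in poor health? Even if we assume that nobody is harmed, the probability can be anything from 0 to 1. If we assume that treatment preserves each patient's rank, it is 1. The trial confirms neither assumption.

Monotonicity assumptions of this kind underlie the identification of probabilities of causation \citep{TP}, the interpretation of instrumental variables \citep{AI}, and many bounds on treatment response \citep{Manski}. They are commonly defended by appeal to the mechanism linking cause to effect. \citet{DHM} showed that such a defence can be made exact. For binary variables and a positive average effect, they exhibit a mediator for which the exposure is sufficient, and which is necessary for the outcome. Its transition probabilities, all open to experiment, imply that nobody is harmed. They also determine the extreme bounds on the probability of causation over all binary chains, and find that two steps attain them.

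Other work bounds probabilities of causation for a given mediation structure: a binary mediator with a binary, ordinal or general outcome \citep{DMM,SSZ,DMD}, multivalued variables \citep{SLL}, or a fully observed network \citep{ZS}. \citet{KI} determine when an assumed restriction on responses identifies their joint law. These results do not say which restrictions knowledge of mediators could justify in the first place.

We answer that question for monotonicity, allowing chains of any length with any finite state spaces. The criterion is total nonnegativity of the transition matrix from exposure to outcome, and when it holds there is exactly one monotone joint law that a chain can identify. In our example, some chain shows that nobody is harmed and identifies the joint law. Every chain that does so gives the answer $\frac13$ for Ben. Now change the untreated probabilities to $(\frac12,\frac16,\frac13)$. The data are still consistent with nobody being harmed. Yet every chain leaves open that at least one patient in 36 is harmed.

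One might hope to escape the criterion by asking for less. The absence of defiers, in the sense of two-way flows between outcomes, requires no ordering of either variable. We prove that, apart from a null set of transition matrices, this weakening gains nothing: mediators can exclude defiers only if the matrix is totally nonnegative in some ordering.

The ordered result is assembled from classical tools. These are the determinant formula for disjoint paths \citep{KM,Lind,GV} and the factorization of totally nonnegative matrices, which together give the planar network characterization of \citet{Brenti}. The joint law has the form found by \citet[Proposition~9]{Warren} for coalescing Brownian motions; see \citet{SU} for related formulae on planar networks. Those formulae start from an ordering in which paths cannot cross without meeting. The unordered result must produce such an ordering, and needs a new argument.

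\subsection{Plan of paper}

Section~\ref{sec:prelim} fixes the set-up. Section~\ref{sec:med} gives the ordered criterion, Theorem~\ref{thm:mono}, and our main result, Theorem~\ref{thm:main}. Section~\ref{sec:imp} treats extreme bounds, the number of mediators required, and continuous outcomes. In \S\ref{sec:comp} we compare mediators with other grounds for inference, and \S\ref{sec:conc} concludes. The longer proofs are in three appendices.

\section{Preliminaries}
\label{sec:prelim}

Let $X\in\{1,\dots,m\}$ and $Y\in\{1,\dots,k\}$, with $m,k\geq2$. Write $P_{xy}$ for the probability that $Y=y$ when $X$ is set to $x$, and $G_x(y)=\sum_{y'\leq y}P_{xy'}$. The matrix $P$ is taken as known.

\subsection{Potential outcomes and defiers}

An individual's \emph{response} is the vector $\bY=(Y_1,\dots,Y_m)$ of potential outcomes. Its law $Q$ has margins given by the rows of $P$. We consider two properties of $Q$.

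\begin{description}
\item[Monotonicity] $Y_1\leq\dots\leq Y_m$ with probability 1.
\item[No defiers] $d(Q)=0$, where
\[
d(Q):=\max_{x\neq x',\;y\neq y'}\min\bigl\{Q(Y_x=y,Y_{x'}=y'),\;Q(Y_x=y',Y_{x'}=y)\bigr\}.
\]
That is, no change of exposure moves some individuals from $y$ to $y'$ and others from $y'$ to $y$.
\end{description}

The second property is the minimal monotonicity of \citet{NP}. It is implied by monotonicity in any orderings of $X$ and $Y$, and also by the unordered monotonicity of \citet{HP}.

\subsection{Mediation}

We use the framework of \citet{DHM}, without the restriction to binary variables. A \emph{decomposition} of $P$ is a factorization $P=P_1\cdots P_n$ into stochastic matrices. Here $P_t$ leads from a finite set $S_{t-1}$ to a finite set $S_t$, the sets $S_0$ and $S_n$ hold the values of $X$ and $Y$, and the others hold the values of the mediators.

A \emph{model} for the decomposition consists of random maps $F_t:S_{t-1}\to S_t$ with $\Pr\{F_t(z)=w\}=P_t(z,w)$. Absence of confounding means that $X,F_1,\dots,F_n$ are independent. Complete mediation means that $Y_x=F_n\circ\dots\circ F_1(x)$. Within a step, the dependence between responses to different inputs is unrestricted.

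A law of $\bY$ arising from some model is \emph{compatible} with the decomposition. The decomposition \emph{establishes} a property if every compatible law has it. It \emph{identifies} a law if that is the only compatible law.

\subsection{Total nonnegativity}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. We use the following classical theorem \citep{Whitney,Cryer}; see also \citet[Chapter~2]{FJ}.
\begin{quote}
Every square totally nonnegative matrix is a finite product of nonnegative matrices, each upper or lower bidiagonal.
\end{quote}
Call a nonnegative matrix $A$ a \emph{staircase} if $A(i,j)>0$, $A(i',j')>0$ and $i<i'$ together imply $j\leq j'$. Nonnegative bidiagonal matrices and their submatrices are staircases. Padding with zero rows or columns preserves total nonnegativity. So every totally nonnegative matrix, square or not, is a product of staircases.

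\section{Monotonicity from mediation}
\label{sec:med}

\subsection{The coalescent law}

Every decomposition has a model in which all the variables $F_t(z)$ are independent. (Such independence is adopted as an assumption by \citet{GH}; we use only the fact that it cannot be excluded.) In this model the trajectories from different exposures move independently until they meet, and then stay together. We call the resulting law of $\bY$ the \emph{coalescent law}, and denote it by $Q^*$. Any sequence of maps that has positive probability in some model has positive probability in this one.

\begin{lemma}
\label{lem:refine}
For any decomposition of $P$ there is another that identifies the coalescent law of the first. Hence the laws that decompositions can identify are exactly the coalescent laws.
\end{lemma}

\begin{proof}
Let $S_{t-1}=\{z_1,\dots,z_s\}$. Replace step $t$ by $s$ steps, the $r$th of which leads to the disjoint union of $S_t$ and $\{z_{r+1},\dots,z_s\}$. It sends $z_r$ into $S_t$ with distribution $P_t(z_r,\cdot)$, and leaves all other states in place. Each new step has at most one random response, so the law of its map is determined. By independence between steps, the composite of these maps has independent responses with distributions $P_t(z_r,\cdot)$. Do this for every $t$. Conversely, an identified law must be the coalescent law, since that is compatible.
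\end{proof}

View a decomposition as a network with layers $S_0,\dots,S_n$ and an edge of weight $P_t(z,w)$ for each positive entry. The weight of a system of paths is the product of its edge weights. Trajectories with different endpoints share no vertex, and so use independent responses. Thus, for distinct $x_1,\dots,x_r$ and distinct $y_1,\dots,y_r$,
\begin{equation}
\label{eq:paths}
Q^*(Y_{x_i}=y_i\text{ for all }i)=\text{total weight of vertex-disjoint systems of paths }x_i\to y_i.
\end{equation}

Let $Z$ be the random matrix with entries $Z_{xy}=\one(Y_x=y)$. The next lemma is a form of the Karlin--McGregor identity.

\begin{lemma}
\label{lem:det}
Under $Q^*$, each minor of $Z$ has expectation equal to the corresponding minor of $P$. Also $\E\det(A+ZB)=\det(A+PB)$ for any fixed $m\times m$ matrix $A$ and $k\times m$ matrix $B$.
\end{lemma}

\begin{proof}
For one step the rows of $Z$ are independent, and a minor is linear in each of its rows. For several steps, use the Cauchy--Binet formula and independence between steps. Finally, Cauchy--Binet applied to $(I\;\;Z)\binom{A}{B}$ expresses $\det(A+ZB)$ as a constant plus a fixed linear combination of minors of $Z$.
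\end{proof}

In particular, for $x\neq x'$ and $y\neq y'$,
\begin{equation}
\label{eq:pair}
Q^*(Y_x=y,Y_{x'}=y')-Q^*(Y_x=y',Y_{x'}=y)=P_{xy}P_{x'y'}-P_{xy'}P_{x'y}.
\end{equation}

\subsection{Ordered exposures and outcomes}

For $y_1\leq\dots\leq y_m$ define
\begin{equation}
\label{eq:D}
D(y_1,\dots,y_m):=\det\bigl[G_x(y_{x'})-\one(x<x')\bigr]_{x,x'=1}^m .
\end{equation}

\begin{lemma}
\label{lem:stable}
Suppose a coalescent law $Q^*$ gives probability at most $\varepsilon$ to non-monotone responses. Then every minor of $P$ is at least $-\varepsilon$, and for $y_1\leq\dots\leq y_m$,
\[
\bigl|Q^*(Y_1\leq y_1,\dots,Y_m\leq y_m)-D(y_1,\dots,y_m)\bigr|\leq2\varepsilon .
\]
\end{lemma}

\begin{proof}
A minor of $Z$ is $0$ or $\pm1$, and is $-1$ only if $\bY$ is non-monotone. The first claim follows from Lemma~\ref{lem:det}.

By the same lemma $D=\E\det W$, where $W_{xx'}=\one(Y_x\leq y_{x'})-\one(x<x')$. Suppose $\bY$ is monotone. If $Y_x\leq y_x$ for all $x$, then $W$ is lower triangular with unit diagonal. If $Y_i>y_i$ for some $i$, then $W_{xx'}=0$ whenever $x\geq i\geq x'$. The first $i$ columns are then supported on $i-1$ rows, so $\det W=0$. Thus for monotone responses $\det W$ is the indicator of the event in question.

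For any response, each row of $W$ is the difference of the indicators of two final segments. Replacing the columns by their successive differences leaves at most one $+1$ and one $-1$ in each row, with zeros elsewhere. Such a matrix has determinant $0$ or $\pm1$. So $\det W$ never differs from the indicator by more than 2.
\end{proof}

\begin{lemma}
\label{lem:stair}
If $P$ is a product of $n$ staircases, then some $n$-step decomposition establishes monotonicity.
\end{lemma}

\begin{proof}
Let $P=A_1\cdots A_n$. Let $h_n$ be the vector of ones, and $h_{t-1}=A_th_t$. Then $h_0$ is also a vector of ones. Delete the states at which $h_t$ vanishes, which contribute nothing to the product, and put
\[
P_t(z,w)=A_t(z,w)\,h_t(w)/h_{t-1}(z).
\]
These are stochastic staircases with product $P$. In any model each $F_t$ is nondecreasing with probability 1, and hence so is their composite.
\end{proof}

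\begin{theorem}
\label{thm:mono}
The following are equivalent.
\begin{enumerate}
\item $P$ is totally nonnegative.
\item Some decomposition of $P$ identifies a monotone law.
\item Some decomposition of $P$ establishes monotonicity.
\item For every $\varepsilon>0$, some decomposition of $P$ establishes that non-monotone responses have probability at most $\varepsilon$.
\end{enumerate}
All decompositions as in (ii) identify the same law, namely the monotone law with
\begin{equation}
\label{eq:law}
\Pr(Y_1\leq y_1,\dots,Y_m\leq y_m)=D(y_1,\dots,y_m)\qquad(y_1\leq\dots\leq y_m).
\end{equation}
This law is compatible with every decomposition as in (iii).
\end{theorem}

\begin{proof}
Under (i), $P$ is a product of staircases, so Lemmas~\ref{lem:stair} and~\ref{lem:refine} give (ii). Clearly (ii) implies (iii) and (iii) implies (iv). Lemma~\ref{lem:stable} shows that (iv) implies (i).

With $\varepsilon=0$, that lemma also shows that the coalescent law of any decomposition as in (iii) satisfies \eqref{eq:law}. This determines a monotone law, since arbitrary thresholds $y_x$ can be replaced by $\min_{x'\geq x}y_{x'}$ without changing the probability.
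\end{proof}

\subsection{Special cases}

For $m=k=2$, total nonnegativity says that the average causal effect is nonnegative, in agreement with \citet{DHM}. For $m=2$ and any $k$, it says that the likelihood ratio $P_{2y}/P_{1y}$ is nondecreasing. By \eqref{eq:pair} the law \eqref{eq:law} then has
\[
\Pr(Y_1=y,Y_2=y')=P_{1y}P_{2y'}-P_{1y'}P_{2y}\qquad(y<y').
\]
For Ben this gives $(\frac12\cdot\frac13-\frac13\cdot\frac16)/\frac13=\frac13$. In the modified example, the minor on the last two columns is $-\frac1{36}$.

With three exposures the larger minors matter. The matrix
\[
P=\begin{pmatrix}1/2&1/2&0\\1/3&1/3&1/3\\0&1/2&1/2\end{pmatrix}
\]
has nonnegative $2\times2$ minors. So for each pair of exposures, some chain shows that the higher one harms nobody. But $\det P=-\frac1{12}$, so every chain leaves open that at least one response in twelve is non-monotone.

\subsection{Unordered exposures and outcomes}

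For a $3\times3$ submatrix of $P$ and a bijection $\sigma$ from its rows to its columns, put $\pi_\sigma=\prod_xP_{x\sigma(x)}$. Call $P$ \emph{generic} if, for every such submatrix,
\begin{equation}
\label{eq:generic}
\sum_\sigma n_\sigma\pi_\sigma\neq0\quad\text{whenever the }n_\sigma\in\{0,\pm1,\pm2\}\text{ are not all zero.}
\end{equation}
These are finitely many nonzero polynomials, each homogeneous in every row. Generic matrices therefore form an open set of full measure among stochastic matrices.

If $m=2$ or $k=2$, the rows and columns can always be ordered to make $P$ totally nonnegative, and Theorem~\ref{thm:mono} shows that defiers can be excluded. For the remaining sizes we have the following.

\begin{theorem}
\label{thm:main}
Let $m,k\geq3$ and let $P$ be generic.
\begin{enumerate}
\item Some decomposition of $P$ establishes that there are no defiers if and only if the rows and columns can be ordered so that $P$ is totally nonnegative.
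\item If such an ordering exists, every decomposition that excludes defiers establishes monotonicity in that ordering.
\item If none exists and $(m,k)\neq(3,3)$, there is a constant $c>0$, depending only on $P$, such that every decomposition has a compatible law $Q$ with $d(Q)\geq c$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For generic $P$, then, a chain that excludes defiers places the exposures on a single scale, and the outcomes on another, along which every individual responds monotonically. Part (iii) shows that the obstruction does not fade as chains become longer or mediators richer.

Genericity cannot be dropped. Take $m=k=3$. Let a mediator copy $X$ with probability $\frac12$, and otherwise take a neutral value. Let $Y$ be uniform given the neutral value, and otherwise copy the mediator. Then $Y_x\neq Y_{x'}$ implies $Y_x=x$ or $Y_{x'}=x'$, which excludes defiers. Here $P$ has diagonal entries $\frac23$ and all others $\frac16$. The likelihood ratios of the three pairs of rows put three different columns in the middle, so no ordering makes $P$ totally nonnegative.

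\section{Implications}
\label{sec:imp}

\subsection{Largest lower and smallest upper bounds}

Fix exposures $x\neq x'$ and disjoint sets $\Omega,\Omega'$ of outcomes, with $\Pr(X=x,Y\in\Omega)>0$. Following \citet{DMD}, define the probability of causation as
\[
\pc=\Pr(Y_{x'}\in\Omega'\mid X=x,\,Y\in\Omega).
\]
The mediators are not observed for the case at hand. Each decomposition bounds $\pc$ by its minimum and maximum over the compatible laws.

\begin{cor}
\label{cor:bounds}
For any $P$, the largest lower bound on $\pc$ over all decompositions is $\sum_{y'\in\Omega'}P_{x'y'}$. The smallest upper bound is
\[
\frac{\sum_{y\in\Omega}\sum_{y'\in\Omega'}\max\{0,\;P_{xy}P_{x'y'}-P_{xy'}P_{x'y}\}}{\sum_{y\in\Omega}P_{xy}} .
\]
Each is attained by a decomposition that identifies the law of $\bY$ and does not depend on $\Omega$ or $\Omega'$.
\end{cor}

\begin{proof}
By \eqref{eq:pair} and \eqref{eq:paths}, for $y\neq y'$,
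\[
\max\{0,\;P_{xy}P_{x'y'}-P_{xy'}P_{x'y}\}\leq Q^*(Y_x=y,Y_{x'}=y')\leq P_{xy}P_{x'y'} .
\]
The bounds from a decomposition enclose the value under its coalescent law. By Lemma~\ref{lem:refine} it is therefore enough to attain each side, for all $y\neq y'$ at once, by a coalescent law.

The one-step decomposition attains the right side. For the left, order the outcomes so that rows $x$ and $x'$ form a totally nonnegative matrix, and apply Theorem~\ref{thm:mono} to it. Carry every other exposure through states of its own, drawing its outcome at the last step. One of the two probabilities in \eqref{eq:pair} is now zero, which gives equality.
\end{proof}

For binary variables with a positive effect these are $\Pr(\text{no outcome}\mid\text{unexposed})$ and the usual excess risk ratio. With binary mediators, \citet{DHM} reach the first value by observing the mediator. Larger state spaces reach it without any observation on the case.

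\subsection{The number of mediators}

In the binary case two steps establish monotonicity. With more outcome levels, longer chains are needed however many states the mediators have.

\begin{theorem}
\label{thm:steps}
Let $m=2$, and let $P$ have positive entries with $P_{2y}/P_{1y}$ strictly increasing in $y$. The least number of steps in a decomposition that establishes monotonicity is $\lceil\log_2(k+1)\rceil$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

Under these conditions a single mediator can suffice for three outcome levels, but never for four.

\subsection{Continuous outcomes}
\label{sec:cont}

Now let $Y$ be real, with distribution $\mu_x$ and distribution function $G_x$ under exposure $x\in\{1,\dots,m\}$. The mediators remain finite, and the last step draws a real number. Call the family $(\mu_x)$ totally nonnegative if the matrix $[\mu_x(B)]$ is so for every finite partition of the line into intervals $B$, taken in order. Natural exponential families, indexed by increasing natural parameter, have this property \citep{Karlin}.

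\begin{theorem}
\label{thm:cont}
Let $\mu_1,\dots,\mu_m$ be mutually absolutely continuous. The family is totally nonnegative if and only if, for every $\varepsilon>0$, some decomposition establishes that non-monotone responses have probability at most $\varepsilon$. Any such decomposition has a compatible law satisfying \eqref{eq:law} to within $2\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

Suppose then that a sequence of chains drives the upper bound on non-monotonicity to zero, and the bounds on the joint distribution function to a point. The limit must be \eqref{eq:law}. For $m=2$ with densities $f_1,f_2$, this law has density $f_1(y)f_2(y')-f_2(y)f_1(y')$ on $y<y'$, and its remaining mass lies on the diagonal. For normal distributions with a common variance, half a standard deviation apart, about 28\% of individuals benefit and the rest are unaffected.

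\section{Comparisons with other assumptions}
\label{sec:comp}

\paragraph{Assumed monotonicity}
Monotonicity is consistent with $P$ exactly when the rows are stochastically ordered. For a binary outcome this is the same as total nonnegativity. For larger $k$ it is much weaker.

To measure the gap, take $m=2$ and draw the rows independently and uniformly from the simplex. By exchangeability the likelihood ratio is increasing with probability $1/k!$. Almost surely, exactly one cyclic rotation of the columns makes all partial sums of $P_{1y}-P_{2y}$ nonnegative, so the rows are stochastically ordered with probability $1/k$. Thus among the matrices consistent with monotonicity, a fraction $1/(k-1)!$ admit a chain that establishes it.

\paragraph{Rank preservation}
In the setting of \S\ref{sec:cont}, apply \eqref{eq:paths} to interval groupings of $Y$. It shows that, off the diagonal, the coalescent law of $(Y_1,Y_2)$ is dominated by $\mu_1\times\mu_2$. If the margins have no atoms, it follows that $Q^*\{Y_2=g(Y_1)\neq Y_1\}=0$ for every measurable $g$. So when such margins differ, no decomposition establishes rank preservation or a constant effect.

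\paragraph{Covariates}
A pre-treatment covariate could in principle determine the whole response. Covariates can therefore identify any law with the right margins. The restrictions found here are specific to chains of complete mediators.

\section{Conclusion}
\label{sec:conc}

The results bear on appeals to mechanism in the following ways.

\renewcommand{\labelenumi}{\arabic{enumi}.}
\begin{enumerate}
\item The trial itself shows whether a search for mediators could justify monotonicity. A minor equal to $-\eta$ leaves a non-monotone fraction of at least $\eta$ that no chain can exclude.
\item If a chain does justify monotonicity, its bounds contain the law \eqref{eq:law}, which can be computed before any mediator is measured.
\item For generic $P$, the absence of defiers is no easier to justify than monotonicity in some ordering.
\item The positive results say that a suitable chain is consistent with $P$. Whether the actual process has that form is an empirical matter.
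\end{enumerate}

Two questions remain open. We have not classified the non-generic matrices for which defiers can be excluded. Nor do we know whether part (iii) of Theorem~\ref{thm:main} holds when $m=k=3$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a decomposition, and write $d=d(Q^*)$. Let $\kappa>0$ be the least absolute value of the sums in \eqref{eq:generic}, over all submatrices. Genericity implies that all entries and all $2\times2$ minors of $P$ are nonzero.

For a set of cells in distinct rows and distinct columns, let $q$ denote the $Q^*$-probability that $Y_x=y$ for each of its cells $(x,y)$. Call a pair $\{(x,y),(x',y')\}$ \emph{unfavoured} if $P_{xy}P_{x'y'}<P_{xy'}P_{x'y}$. By \eqref{eq:pair},
\begin{equation}
\label{eq:unfav}
q\leq d\quad\text{for every set of cells containing an unfavoured pair.}
\end{equation}

\subsection{Three paths}

The next lemma groups systems of paths by their union, a device used for planar networks by \citet{Skandera} and \citet{RS}. Our network need not be planar.

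\begin{lemma}
\label{lem:three}
For any three rows $I$ and three columns $J$, there are numbers $a$ and $b_{uv}$ $(u\in I,\ v\in J)$ such that, for every bijection $\sigma:I\to J$,
\begin{equation}
\label{eq:three}
\pi_\sigma=a+\sum_{x\in I}b_{x\sigma(x)}+q_\sigma,\qquad\text{where }q_\sigma=q\{(x,\sigma(x)):x\in I\}.
\end{equation}
Moreover, for all $x\in I\setminus\{u\}$ and $y\in J\setminus\{v\}$,
\begin{equation}
\label{eq:b}
-q\{(u,y),(x,v)\}\leq b_{uv}\leq q\{(u,v),(x,y)\}.
\end{equation}
\end{lemma}

\begin{proof}
The product $\pi_\sigma$ is the total weight of all triples of paths $x\to\sigma(x)$, disjoint or not. Group the triples by their multiset of edges $H$. This determines their weight $w_H$ and the multiplicity of each vertex. Let $c_H(\sigma)$ count the triples with union $H$ that realize $\sigma$, so that $\pi_\sigma=\sum_Hw_Hc_H(\sigma)$. By \eqref{eq:paths}, the unions with no repeated vertex contribute $q_\sigma$.

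Suppose $H$ has a repeated vertex. Up to the first layer containing one, all triples with union $H$ coincide. Choose two rows whose paths meet in that layer, and let $u$ be the third row. Exchanging the continuations of these two paths is an involution on triples with union $H$. So $c_H$ is invariant under transposing the two rows.

Similarly, tracing back from the outcomes to the last layer with a repeated vertex, we find two columns whose transposition leaves $c_H$ invariant. Let $v$ be the third column. The two transpositions have just two orbits on bijections: those with $\sigma(u)=v$, and the rest. Hence
\[
c_H(\sigma)=a_H+b_H\one\{\sigma(u)=v\}.
\]
Let $a=\sum w_Ha_H$, over all $H$ with a repeated vertex, and let $b_{uv}=\sum w_Hb_H$, over those assigned to $(u,v)$. This gives \eqref{eq:three}.

Now let $\sigma$ send $u\mapsto v$, $x\mapsto y$, and let $\sigma'$ send $u\mapsto y$, $x\mapsto v$. For $H$ assigned to $(u,v)$ we have $b_H=c_H(\sigma)-c_H(\sigma')$. Triples in which the paths from $u$ and $x$ meet cancel from this difference, on exchanging continuations at the first meeting of those two paths. Summed over $H$, the remaining triples realizing $\sigma$ have weight at most $q\{(u,v),(x,y)\}$, by \eqref{eq:paths} and because the choices for the third path have total weight at most 1. Those realizing $\sigma'$ likewise have weight at most $q\{(u,y),(x,v)\}$. This gives \eqref{eq:b}.
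\end{proof}

Two rows $u,x$ order the columns, up to reversal, by the ratio $P_{uy}/P_{xy}$. In a $3\times3$ submatrix, each pair of rows thus has a \emph{middle} column. Say that the submatrix has \emph{type} 1, 2 or 3 according to the number of distinct middle columns.

Suppose $v$ is the middle column for rows $u,x$. One choice of $y$ makes the pair on the right of \eqref{eq:b} unfavoured, and the other choice makes the pair on the left unfavoured. The same holds with $u$ and $x$ interchanged. Therefore
\begin{equation}
\label{eq:middle}
|b_{uv}|\leq d\quad\text{and}\quad|b_{xv}|\leq d .
\end{equation}

\subsection{The three types}

\begin{lemma}
\label{lem:t1}
If every $3\times3$ submatrix has type 1, the rows and columns can be ordered so that all $2\times2$ minors are positive.
\end{lemma}

\begin{proof}
A linear order is determined up to reversal by the middle elements of its triples. So two pairs of rows with a row in common order the columns in the same way, up to reversal. Hence all pairs do. Adopt this order for the columns, and order the rows by $P_{xk}/P_{x1}$. For $x<x'$, the ratio $P_{x'y}/P_{xy}$ is strictly monotone in $y$ and is larger at $k$ than at 1. So it is increasing.
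\end{proof}

\begin{lemma}
\label{lem:t2}
If some submatrix has type 2, then $d\geq\kappa/6$.
\end{lemma}

\begin{proof}
Label it so that column 2 is the middle for rows $\{1,2\}$ and $\{1,3\}$, and column 3 is the middle for rows $\{2,3\}$. By \eqref{eq:middle}, $|b_{xy}|\leq d$ for $x,y\in\{2,3\}$. The ratios $P_{1y}/P_{2y}$ and $P_{1y}/P_{3y}$ are monotone in $y$. They run in the same direction, since otherwise their quotient would be monotone and column 2 would be the middle for rows $\{2,3\}$.

If both increase, every $\sigma$ with $\sigma(1)=1$ contains an unfavoured pair. Subtract the instances of \eqref{eq:three} for the two such bijections. The terms $a$ and $b_{11}$ cancel, and \eqref{eq:unfav} gives $\kappa\leq4d+d$.

If both decrease, every $\sigma$ with $\sigma(1)\neq1$ contains an unfavoured pair, namely its cells in row 1 and in column 1. Summing \eqref{eq:three} with signs over these four bijections gives
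\[
\sum_{\sigma(1)\neq1}\operatorname{sgn}(\sigma)\,\pi_\sigma=b_{23}+b_{32}-b_{22}-b_{33}+\sum_{\sigma(1)\neq1}\operatorname{sgn}(\sigma)\,q_\sigma .
\]
Two signs are positive and two negative, so $\kappa\leq4d+2d$.
\end{proof}

\begin{lemma}
\label{lem:t3}
If $k\geq4$ and some submatrix has type 3, then some submatrix has type 2.
\end{lemma}

\begin{proof}
Keep the three rows fixed, call the three columns $1,2,3$, and let 4 be another column. Name the three orders $O_1,O_2,O_3$ so that $i$ is the middle of $\{1,2,3\}$ in $O_i$. In $O_i$, let $s(i)$ be the member of $\{1,2,3\}\setminus\{i\}$ on the same side of $i$ as 4, and let $e_i$ be whichever of $s(i)$ and 4 is nearer to $i$. Put $T_j=\{1,2,3,4\}\setminus\{j\}$ for $j\leq3$. The middle of $T_j$ in $O_i$ is $i$ if $s(i)=j$, and $e_i$ otherwise. Suppose that no $T_j$ has type 2.

If $s$ is injective we may take $s(1)=2$, $s(2)=3$, $s(3)=1$. The middles of $T_3$ are $(e_1,2,e_3)$, with $e_1\in\{2,4\}$ and $e_3\in\{1,4\}$. They are not all equal, so they are distinct, which forces $e_3=1$. The middles of $T_2$ are then $(1,e_2,1)$ with $e_2\in\{3,4\}$, a contradiction.

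Otherwise we may take $s(1)=s(2)=3$, $s(3)=1$. The middles of $T_3$ are $(1,2,e_3)$, which forces $e_3=4$. Those of $T_1$ are $(e_1,e_2,3)$ with $e_1,e_2\in\{3,4\}$, which forces $e_1=e_2=3$. Those of $T_2$ are then $(3,3,4)$, again a contradiction.
\end{proof}

\subsection{Three exposures and three outcomes}

When $m=k=3$ there is no fourth column. We use instead the following fact about layered networks. A path $i\to j$ runs from exposure $i$ to outcome $j$.

\begin{lemma}
\label{lem:hex}
Suppose that for each $i\in\{1,2,3\}$ there is a path $i\to i$, and that
\begin{equation}
\label{eq:block}
\text{every path $i\to i$ meets every path $j\to l$ with $j\neq i$ and $l\neq i$.}
\end{equation}
Then there cannot exist both disjoint paths $E_{12},E_{23},E_{31}$ and disjoint paths $E_{13},E_{21},E_{32}$, where $E_{jl}$ is a path $j\to l$.
\end{lemma}

\begin{proof}
Suppose both systems exist. Working modulo 3, call $E_{i,i+1}$ \emph{strand} $i$, and write $B_i=E_{i,i+2}$. Choose the strands to have as few edges as possible outside $B_1\cup B_2\cup B_3$.

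\emph{Step 1. A path that touches strand $i$ cannot have its next contact with the strands on strand $i+2$.} Otherwise strand $i$, the connecting piece and strand $i+2$ would form a path $i\to i$ avoiding strand $i+1$.

\emph{Step 2. Until it first touches strand $i+1$, the path $B_i$ meets the strands only in an initial segment that it shares with strand $i$.} By Step 1, this part of $B_i$ touches no strand other than $i$. Let $z$ be its last vertex on strand $i$. If the two paths differ before $z$, replace strand $i$ up to $z$ by $B_i$. The strands remain disjoint, and gain only edges of $B_i$. They lose the edge on which strand $i$ first left $B_i$, and this edge lies in no $B_j$. That contradicts minimality. Call the shared segment \emph{stem} $i$.

\emph{Step 3. $B_i$ never touches strand $i+2$.} Otherwise let $t$ be the first layer in which this happens for some $i$. Say $B_1$ touches strand 3 there, at $z$. Let $z'$ be the first vertex of $B_3$ that lies on a strand and in layer $t$ or later. It exists because $B_3$ ends on strand 1.

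Suppose $z'$ is on strand 1 or 2. Follow $B_3$ to $z'$ and then that strand. This gives a path $3\to2$ or $3\to3$. It is disjoint from the path $1\to1$ that follows $B_1$ to $z$ and then strand 3, contrary to \eqref{eq:block}.

So $z'$ is on strand 3. By the choice of $t$ and $z'$, the path $B_3$ has not touched strand 2 before $z'$. By Step 1 it has not touched strand 1 either. Hence $z'$ lies in stem 3, and so does $z$. But then $z\in B_1\cap B_3$, which is impossible.

\emph{Step 4.} For all distinct $i,j,l$ we now have
\begin{equation}
\label{eq:clean}
E_{jl}\cap E_{ji}=\text{stem }j,\qquad E_{jl}\cap E_{lj}=\emptyset,\qquad E_{jl}\cap E_{li}=\emptyset .
\end{equation}
Both \eqref{eq:block} and \eqref{eq:clean} are invariant under permutations of the labels. So assume that stem 1 is a longest stem. Let $\gamma$ be a path $1\to1$. It meets the disjoint paths $E_{23}$ and $E_{32}$. Interchanging 2 and 3 if necessary, assume that it meets $E_{32}$ at a vertex $v$ before its first vertex $w$ on $E_{23}$.

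The path $\gamma$ does not meet $E_{21}$ before $w$. Such a vertex would lie beyond stem 2, and continuing from it along $E_{21}$ would give a path $1\to1$ avoiding $E_{23}$.

Let $\delta$ be the path $3\to3$ that follows $E_{32}$ to $v$, then $\gamma$ to $w$, then $E_{23}$. It avoids $E_{21}$ before $w$. By \eqref{eq:block} it meets $E_{21}$, and so by \eqref{eq:clean} the vertex $w$ lies in stem 2. It also meets $E_{12}$, at a vertex $z$ which precedes $w$ because $E_{12}\cap E_{23}=\emptyset$. Stem 1 is at least as long as stem 2, so $z$ lies in stem 1 and hence on $E_{13}$. Following $\delta$ to $z$ and then $E_{13}$ gives a path $3\to3$ avoiding $E_{21}$. This contradicts \eqref{eq:block}.
\end{proof}

\begin{lemma}
\label{lem:small}
If $m=k=3$ and $P$ has type 3, then $d>0$.
\end{lemma}

\begin{proof}
Suppose $d=0$. Label the columns so that $l$ is the middle for the two rows other than $l$. By \eqref{eq:middle}, $b_{xy}=0$ for $x\neq y$.

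Put $\rho_{ij}(y)=P_{iy}/P_{jy}$. This is either largest at $i$ and smallest at $j$, or the reverse. The same alternative holds for all three pairs of rows. If not, after a cyclic relabelling $\rho_{12}$ and $\rho_{23}$ take one alternative and $\rho_{31}$ the other. All three then change in the same direction between columns 1 and 3, although their product is constant.

In the first alternative, both 3-cycles $\sigma$ contain an unfavoured pair. By \eqref{eq:three} both have $\pi_\sigma=a$, contrary to \eqref{eq:generic}.

In the second, every pair containing a diagonal cell is unfavoured. So $q_\sigma=0$ whenever $\sigma$ has a fixed point, and \eqref{eq:three} gives
\[
2a=\sum_{\tau}\pi_\tau-\pi_{\mathrm{id}},
\]
where $\tau$ ranges over the three transpositions. Also \eqref{eq:block} holds by \eqref{eq:paths}, and paths $i\to i$ exist because $P_{ii}>0$. By Lemma~\ref{lem:hex}, one of the 3-cycles $\sigma$ has $q_\sigma=0$, and so $\pi_\sigma=a$. Thus $2\pi_\sigma+\pi_{\mathrm{id}}-\sum_\tau\pi_\tau=0$, contrary to \eqref{eq:generic}.
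\end{proof}

\subsection{Completion of the proof}

Suppose first that some ordering makes all $2\times2$ minors positive. In that ordering, a pair $\{(x,y),(x+1,y')\}$ with $y>y'$ is unfavoured. By \eqref{eq:unfav},
\begin{equation}
\label{eq:descent}
Q^*(\bY\text{ is non-monotone})\leq mk^2d .
\end{equation}

If some ordering makes $P$ totally nonnegative, Theorem~\ref{thm:mono} supplies a decomposition that excludes defiers. In that ordering the $2\times2$ minors are positive, by genericity. So \eqref{eq:descent} shows that any decomposition excluding defiers has a monotone coalescent law. Every response possible under a compatible law is possible under $Q^*$, which proves (ii).

Now suppose that no ordering makes $P$ totally nonnegative. If some ordering nevertheless makes all $2\times2$ minors positive, then in that ordering some minor equals $-\eta<0$. Lemma~\ref{lem:stable} and \eqref{eq:descent} give $d\geq\eta/(mk^2)$.

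Otherwise, by Lemma~\ref{lem:t1}, some submatrix has type 2 or 3. If $k\geq4$, Lemmas~\ref{lem:t3} and~\ref{lem:t2} give $d\geq\kappa/6$. Lemmas~\ref{lem:t1}--\ref{lem:t3} use only positivity of the entries and \eqref{eq:generic}--\eqref{eq:b}, which are symmetric in rows and columns. So the same bound holds if $m\geq4$. This proves (iii). Finally, if $m=k=3$, Lemmas~\ref{lem:t2} and~\ref{lem:small} give $d>0$. This completes the proof of (i). \qed

\section{Proof of Theorem~\ref{thm:steps}}
\label{app:steps}

\subsection{Upper bound}

Let $C$ have columns $c_0,\dots,c_{K+1}$, where $c_0$ and $c_{K+1}$ are nonnegative multiples of $(1,0)^\top$ and $(0,1)^\top$, and $c_1,\dots,c_K$ are positive vectors of strictly increasing slope. Let $C'$ have columns
\[
(1,0)^\top,\;c_2,\;c_4,\;\dots,\;c_{2\lfloor K/2\rfloor},\;(0,1)^\top .
\]
Each column of $C$ is a nonnegative multiple of a column of $C'$, or a positive combination of two adjacent columns of $C'$. For each adjacent pair there is at most one column of the latter kind. Hence $C=C'A$ with $A$ a staircase.

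The matrix $C'$ has the same form as $C$, with $\lfloor K/2\rfloor$ in place of $K$. Start from $P$ bordered by two zero columns. If $k\leq2^n-1$, then $n$ repetitions reach the identity matrix. So $P$ is a product of $n$ staircases, and Lemma~\ref{lem:stair} applies.

\subsection{Lower bound}

Take an $n$-step decomposition that establishes monotonicity, and work in its coalescent model. Discard the states reachable from neither exposure. For a state $z$, let $\alpha(z)$ and $\beta(z)$ be the probabilities of reaching it from exposures 1 and 2, and let $Y^z$ be the outcome reached from $z$. Within a layer, write $z\preceq z'$ if $Y^z\leq Y^{z'}$ almost surely. This preorder has two properties.

\begin{itemize}
\item[(a)] If $z\neq z'$ and $z\preceq z'$, then $w\preceq w'$ for all successors $w$ of $z$ and $w'$ of $z'$. For the two transitions occur together with positive probability, independently of later steps.
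\item[(b)] If $\alpha(z)\beta(z')>\alpha(z')\beta(z)$, then $z\preceq z'$. For by \eqref{eq:pair}, applied to the steps up to this layer, the trajectories from 1 and 2 are at $z$ and $z'$ with positive probability, independently of later steps.
\end{itemize}

Group each layer into classes of mutually equivalent states. By (a), if a class has two or more members then all their successors lie in a single class. So the probability of moving from a state into a given class depends only on the class of that state. For a class $C$ put $r(C)=\beta(C)/\alpha(C)\in[0,\infty]$. If $r(C)<r(C')$, then some $z\in C$ and $z'\in C'$ satisfy the inequality in (b), and so $C\preceq C'$.

Let $K_t$ be the number of distinct values of $r$ in $(0,\infty)$ in layer $t$. List all the values in that layer as $r_1<\dots<r_s$, so that $s\leq K_t+2$. Let $T_j$ be the nonempty set of classes that succeed some class of ratio $r_j$. By (a), for $i<j$ every member of $T_i$ precedes or equals every member of $T_j$.

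A class lying in only one $T_j$ has ratio $r_j$. A class lying in both $T_i$ and $T_j$, with $i<j$, also lies in $T_{i+1}$. Each intersection $T_i\cap T_{i+1}$ contains at most one class. So at most $s-1$ new ratios appear, and $K_{t+1}\leq2K_t+1$.

The two exposures are inequivalent, since the rows of $P$ differ, and so $K_0=0$. In the last layer the classes are single outcomes, and so $K_n=k$. Hence $k\leq2^n-1$. \qed

\section{Proof of Theorem~\ref{thm:cont}}
\label{app:cont}

Grouping $Y$ into finitely many intervals turns a decomposition into a decomposition of $[\mu_x(B)]$, and carries coalescent law to coalescent law. So Lemma~\ref{lem:stable} shows that total nonnegativity is necessary. Applied to intervals with endpoints $y_1,\dots,y_m$, it also gives the last assertion of the theorem.

Conversely, suppose the family is totally nonnegative, and fix $0<\eta<\frac12$. Put $\lambda=\sum_x\mu_x$ and $f_x=d\mu_x/d\lambda$, so that $0<f_x\leq1$ almost everywhere. Take successively finer finite partitions into intervals, generating the Borel sets. For the $N$th, let $f^N_x=\mu_x(B)/\lambda(B)$ on each cell $B$ of positive measure. By martingale convergence, $f_x^N\to f_x$ almost everywhere. Since $f_x>0$, for large $N$ the set
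\[
\Gamma=\{y:(1-\eta)f_x^N(y)\leq f_x(y)\text{ for all }x\}
\]
has complement of $\lambda$-measure at most $\eta$.

Define $\nu_x=(1-\eta)f_x^N\one_\Gamma\,\lambda$. Then $\nu_x\leq\mu_x$, and the total mass $a_x$ of $\nu_x$ lies in $[1-2\eta,\,1-\eta]$. On the cells with $\lambda(B\cap\Gamma)>0$, put $R_{xB}=\nu_x(B)/a_x$. The matrix $R$ is stochastic. It is also totally nonnegative, being a submatrix of $[\mu_x(B)]$ with rows and columns multiplied by positive numbers. By Theorem~\ref{thm:mono}, some decomposition of $R$ establishes monotonicity.

Now build a chain as follows. The first step leaves $x$ in place with probability $a_x$, and otherwise sends it to a new state $x^*$. The unstarred states pass through the decomposition of $R$, while the starred states stay in place. The last step draws $Y$ from $\lambda$ conditioned on $B\cap\Gamma$ at the cell $B$, and from $(\mu_x-\nu_x)/(1-a_x)$ at $x^*$. Under exposure $x$ the outcome then has distribution $\mu_x$.

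In any model, suppose that no exposure is sent to a starred state. The cells reached are then nondecreasing in $x$. Equal cells give equal outcomes, and different cells give outcomes in the same order. So the response is monotone, except on an event of probability at most $\sum_x(1-a_x)\leq2m\eta$. Taking $\eta\leq\varepsilon/(2m)$ completes the proof. \qed

\end{document}
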